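# When is LLE a linear projection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Ritov (2008) argued heuristically that locally linear embedding (LLE) converges to a linear projection of its input. Linear projections are known to be among the minimizers of the unregularized objective, but whether there are others has remained open. We prove that there are none, with high probability, once the number of neighbors exceeds a constant times $D+\log N$. Here $D$ is the input dimension and $N$ is the sample size. The result holds for every regular distribution with connected support that gives no mass to hyperplanes, and the order $\log N$ cannot be reduced. For noisy data we compute the nullity of the LLE matrix exactly, for every sample size and every neighborhood graph. We then show that the projection can be extremely unstable. On a plane curve with slightly irregular spacing, LLE returns a projection when the regularization constant is $\exp(-\omega(\sqrt N))$. It recovers the arc length when the constant lies between $\exp(-o(\sqrt N))$ and $N^{-5}$. The cause is a random walk in a random environment hidden in the weights.

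## 1. Introduction

LLE (Roweis and Saul, 2000) is one of the standard methods of non-linear dimension reduction. It chooses neighbors for each point, writes the point as an affine combination of those neighbors, and looks for a low-dimensional configuration that obeys the same relations. The weights are usually computed with a small regularization constant $\delta$.

Goldberg and Ritov (2008, 2012) observed that the weights describe the high-dimensional shape of a neighborhood. They drew two conclusions: the output tends to a linear projection of the input, and a small perturbation of the input can change the output completely. Their argument for the first conclusion is that the input itself has a small reconstruction error. To turn this into a proof, one must show that no other embedding does equally well. That is the difficult part. The weights have both signs, so there is no maximum principle. Each neighborhood contributes only one equation, so a solution need not be affine even locally.

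We supply the missing step for $\delta=0$, and hence in the limit $\delta\to0$. For noisy data, we show that the nullity of the LLE matrix almost surely equals a combinatorial invariant of the neighborhood graph. This gives a necessary and sufficient condition for LLE to be a linear projection. For data that lie exactly on a manifold, we prove a sufficient condition that requires no smoothness. Nearest-neighbor graphs satisfy it with logarithmically many neighbors.

We also ask how small $\delta$ must be. We answer this for plane curves with four neighbors, a setting that includes the open ring of Goldberg and Ritov. For equally spaced points, a polynomially small $\delta$ produces the projection. If the spacings are random, however slightly, the transition occurs at $\log(1/\delta)\asymp\sqrt N$. Above the transition LLE unfolds the curve, even when its weights agree with the unregularized ones to every polynomial order in $1/N$. Thus the projection claim is true for $\delta=0$, but it does not follow from the smallness of the reconstruction error.

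Several earlier works are close to ours. Wu and Hu (2006) showed that linear maps minimize the objective under exact reconstruction. Their converse needs an added dimensionality constraint (see Goldberg and Ritov, 2008, Section 3). Lin (2021) also proved that projections are minimizers, and left open whether other minimizers exist (his Remark 2). Wu and Wu (2018, 2023) found pointwise limits of the LLE matrix under polynomial regularization. Such limits do not determine its null space.

Related rank questions arise in rigidity theory. Zha and Zhang (2009) treated alignment matrices, which use all affine relations in each neighborhood. Gortler et al. (2013) proved that *almost every* choice of one relation per vertex has maximal rank, for *generic* points and a $(D+1)$-connected graph. Lin et al. (2016) obtained a directed version. These results cover neither the particular weights chosen by LLE nor points confined to an algebraic manifold. Our Theorem 4.1 adapts the rubber-band construction used by Gortler et al., which goes back to Tutte (1963) and Linial et al. (1988). The other theorems need different arguments.

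Section 2 fixes the algorithm, and Section 3 introduces the graph conditions. Section 4 contains the results on the null space, and Section 5 the result on regularization. All proofs are in the Appendix.

## 2. Description of LLE

The input is $x_1,\dots,x_N\in\mathbb R^D$, arranged as the rows of a matrix $X$. The output dimension is $d\le D$. A prime denotes transposition.

In the first step, each $i$ receives a set $\Gamma(i)\not\ni i$ of $K$ neighbors. The *neighborhood graph* $G$ has an edge $i\to j$ when $j\in\Gamma(i)$. We write $S_i=\Gamma(i)\cup\{i\}$.

In the second step, the weights $w_i=(w_{ij})_{j\in\Gamma(i)}$ minimize
$$
\Big\|x_i-\sum_jw_{ij}x_j\Big\|^2+\delta\|w_i\|^2\qquad\text{subject to }\sum_jw_{ij}=1 .
$$
For $\delta=0$ we take the minimizer of smallest norm, which is the limit of the weights as $\delta\to0$. Let $W$ be the $N\times N$ matrix of weights.

In the third step, LLE minimizes $\Phi(Y)=\|(I-W)Y\|_F^2$ over $N\times d$ matrices with $Y'\mathbf 1=0$ and $Y'Y=I$. Any minimizer is called an *output*.

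## 3. Linear projections and the neighborhood graph

Let $\mathcal A\subset\mathbb R^N$ be spanned by $\mathbf 1$ and the columns of $X$. An output is a *linear projection* if its columns lie in $\mathcal A$.

Suppose that $K>D$, that $\delta=0$, and that the points are in general position. Then $\mathcal A\subset\ker(I-W)$ and $\dim\mathcal A=D+1$. If
$$
\ker(I-W)=\mathcal A, \tag{1}
$$
every output is a linear projection. By compactness, so is every limit of regularized outputs as $\delta\to0$. If (1) fails, some output has a column orthogonal to $\mathcal A$. Hence (1) is exactly the statement that LLE must return a linear projection.

We need a formula for the rows of $I-W$. Let $L_i\subset\mathbb R^{S_i}$ consist of the vectors $(\ell(x_j))_{j\in S_i}$ with $\ell$ affine. Let $P_i$ be the orthogonal projection onto $L_i^\perp$. Matrices indexed by $S_i$ act on $v\in\mathbb R^N$ through its restriction to $S_i$.

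**Lemma 3.1.** *Assume that the neighbors of $x_i$ affinely span $\mathbb R^D$. Center the points $x_j$, $j\in S_i$, at their mean. Let $\lambda_1\ge\dots\ge\lambda_D$ and $u_1,\dots,u_D$ be the singular values and left singular vectors of the resulting matrix. Then for all $\delta\ge0$,*
$$
((I-W)v)_i=\frac{(Q_iv)_i}{(Q_i)_{ii}},\qquad Q_i=P_i+\sum_{k=1}^D\frac{\delta}{\delta+\lambda_k^2}\,u_ku_k' . \tag{2}
$$

The proof is in Appendix A.1.

For a vertex set $J$, let $\partial J=\bigcup_{i\in J}\Gamma(i)\setminus J$. Call $R$ a *root set* if $|\partial J|\ge D+1$ for every non-empty $J$ disjoint from $R$. By Menger's theorem, this means that every $i\notin R$ has $D+1$ directed paths to $R$ that share only the vertex $i$. Let $\nu(G)$ be the smallest size of a root set.

Call $G$ *chained* if there are disjoint blocks $B_0,\dots,B_m$, each of $D+1$ vertices, with two properties. If $i\in B_k$ and $k\ge1$, then $\Gamma(i)$ contains a block $B_l$ with $l<k$. If $i$ lies in no block, then $\Gamma(i)$ contains some block.

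## 4. Theoretical results

In this section the points $x_i$ are independent. We use one of two assumptions on their distributions.

- **(A1)** Every hyperplane has probability zero.
- **(A2)** The zero set of every non-zero polynomial has probability zero.

Assumption (A2) implies (A1), and (A1) implies general position almost surely. Assumption (A2) holds if the data contain additive independent noise with a density, however small. It also holds for the noiseless swissroll. Assumption (A1) holds in addition for the noiseless ring and 'S' curve. If the data lie in a proper affine subspace, the results apply with that subspace in place of $\mathbb R^D$.

The first two theorems allow any rule for choosing neighbors.

**Theorem 4.1.** *Assume (A2), $K>D$ and $\delta=0$. Almost surely, a set of rows of $I-W$ is linearly independent if and only if its complement is a root set. In particular,*
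$$
\dim\ker(I-W)=\nu(G),
$$
*and all outputs are linear projections if and only if $\nu(G)=D+1$.*

See Appendix A.2 for the proof.

The theorem also applies to the modified algorithm of Goldberg and Ritov on flat data. There its weights are the $\delta=0$ weights of the $d$-dimensional pre-image. Taking $D=d$ gives a necessary and sufficient condition for the pre-image to be the only minimizer, up to an affine map.

**Theorem 4.2.** *Assume (A1), $K>D$ and $\delta=0$. Almost surely, if $G$ is chained then (1) holds.*

See Appendix A.3 for the proof.

Assumption (A1) cannot simply be dropped. Consider a plane curve made of three sides of a square. Its arc length is an affine function of $x$ on every small neighborhood. It is therefore a null vector, although it does not lie in $\mathcal A$.

We now turn to nearest neighbors. Call a probability measure $\mu$ *regular* if its support $\mathcal M$ is compact and connected and, for some $A\ge1$,
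$$
A^{-1}\rho^d\le\mu(B(x,\rho))\le A\rho^d\qquad(x\in\mathcal M,\ 0<\rho\le1).
$$
This covers densities bounded above and away from zero on compact connected $d$-dimensional submanifolds, with or without Lipschitz boundary.

**Theorem 4.3.** *Let $x_1,\dots,x_N$ be sampled from a regular measure satisfying (A1), and use the $K$ nearest neighbors. There are $c,C>0$, depending only on $A$ and $d$, with the following properties.*

*(a) If $C(D+\log N)\le K<N$, then (1) holds for $\delta=0$ with probability at least $1-e^{-cK}$. On this event every unregularized output, and every limit of outputs as $\delta\to0$, is a linear projection.*

*(b) If $K\le c\log N$, then with probability tending to one, for every $\delta\ge0$ there is an output whose columns are all orthogonal to $\mathcal A$.*

See Appendix A.4 for the proof.

Part (a) is stronger than convergence: the output is exactly linear at a finite sample size. Part (b) comes from the usual obstruction to connectivity of nearest-neighbor graphs (Balister et al., 2005).

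## 5. Sensitivity of the projection to regularization

Let $\gamma:[0,1]\to\mathbb R^2$ be a smooth injective unit-speed curve whose curvature never vanishes. The open ring and the spiral are examples. Let $g_1,\dots,g_{N-1}$ be independent and uniform on $[1,1+a]$, and put
$$
h=\Big(\sum_ig_i\Big)^{-1},\qquad t_1=0,\qquad t_{i+1}=t_i+hg_i,\qquad x_i=\gamma(t_i).
$$
Thus $a=0$ gives equal spacing. Run LLE with the $K=4$ nearest neighbors, $d=1$ and $\delta=\delta_N$, and let $y$ be any output. Let $\hat t$ be the vector $(t_i)$, centered and scaled to unit norm.

**Theorem 5.1.** *There is an absolute constant $a_0>0$ such that the following limits hold in probability as $N\to\infty$.*

*(a) If $a=0$ and $\delta=o(N^{-8})$, then $\operatorname{dist}(y,\mathcal A)\to0$.*

*(b) If $0<a\le a_0$ and $\log(1/\delta)/\sqrt N\to\infty$, then $\operatorname{dist}(y,\mathcal A)\to0$.*

*(c) If $0<a\le a_0$, $\delta\le N^{-5}$ and $\log(1/\delta)/\sqrt N\to0$, then $\min_\pm\|y\pm\hat t\|\to0$.*

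See Appendix A.5 for the proof. The exponent in (a) has not been optimized.

The two limits differ, because $t$ is not an affine function of $\gamma(t)$. Take $\delta=N^{-9}$, for example. LLE then projects the equally spaced sample and unfolds the irregular one. Yet corresponding points of the two samples differ by only $O_P(N^{-1/2})$. This gives a rigorous form of the second conclusion of Goldberg and Ritov, with a perturbation that keeps the points on the manifold.

The proof shows that $I-W$ acts on the second differences of a vector like the generator of a random walk. Regularization kills the walk at a rate of order $\delta N^4$. If the walk dies close to its starting point, the second differences are forced to be small, and the output is the arc length. With irregular spacing this is a walk of the type studied by Sinai (1982), which needs time $\exp(\Theta(\sqrt N))$ to cross the sample.

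We have not determined the critical size of $\delta$ in the setting of Theorem 4.3. We also do not know whether the exact formula of Theorem 4.1 holds under (A1) alone.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Put $z=e_i-w_i\in\mathbb R^{S_i}$, so that $z\perp\mathbf 1$ and $z_i=1$. For $\delta>0$ the objective is $z'(\sum_k\lambda_k^2u_ku_k'+\delta I)z-\delta$. On $\mathbf 1^\perp$ the matrix of this form has inverse $Q_i/\delta$, and $Q_i\mathbf 1=0$. Hence the minimizer is proportional to $Q_ie_i$. For $\delta=0$, $z$ is the shortest vector of $L_i^\perp$ with $z_i=1$, so it is proportional to $P_ie_i$. ∎

### A.2 Proof of Theorem 4.1

We begin with two facts that are also used in Appendix A.3.

Let $Z_i$ have rows $(1,x_j')$, $j\in S_i$, so that $P_i=I-Z_i(Z_i'Z_i)^{-1}Z_i'$. For a vertex set $\Lambda$ define
$$
f_\Lambda(X)=\det\big[\det(Z_i'Z_i)\,(P_i)_{ij}\big]_{i,j\in\Lambda},
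$$
where $(P_i)_{ij}=0$ for $j\notin S_i$. For a fixed graph this is a polynomial in $X$. Suppose that the neighbors of each $i\in\Lambda$ affinely span $\mathbb R^D$. Then by Lemma 3.1, $f_\Lambda(X)\ne0$ if and only if $I-W_{\Lambda\Lambda}$ is invertible. There are finitely many graphs and sets $\Lambda$, so we may fix both when proving almost sure statements.

The second fact is the *absorption criterion* for Markov chains. Suppose that the rows of a matrix $M$ indexed by $\Lambda$ are probability vectors, and that from each $i\in\Lambda$ a path of positive entries leaves $\Lambda$. Then $I-M_{\Lambda\Lambda}$ is invertible.

Now assume that the rows of $I-W$ in $\Lambda$ are independent, and let $\emptyset\ne J\subset\Lambda$. The rows in $J$ are affine dependencies among the points of $J\cup\partial J$. These dependencies form a space of dimension $|J|+|\partial J|-D-1$. Hence $|\partial J|\ge D+1$, and the complement of $\Lambda$ is a root set.

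Conversely, let the complement $R$ of $\Lambda$ be a root set. By (A2) and Fubini's theorem, it suffices to find one configuration with $f_\Lambda\ne0$.

Place the points of $R$ in general position. Consider auxiliary weights $\tilde w_i$, $i\in\Lambda$, supported on $\Gamma(i)$ and summing to one. Define the remaining points by
$$
x_i=\sum_j\tilde w_{ij}x_j\qquad(i\in\Lambda). \tag{3}
$$
For uniform weights this system is non-singular by the absorption criterion. Its solution is therefore a rational function on the affine space of auxiliary weights.

Fix $i\in\Lambda$. Take $D+1$ paths from $i$ to $R$ that share only $i$ and meet $R$ only at their ends. Give each interior vertex of these paths weight one on its successor, and give all other vertices uniform weights. The absorption criterion still applies. The solution of (3) places $D+1$ neighbors of $i$ at distinct points of $R$. Thus the neighbors of $i$ affinely span $\mathbb R^D$ for one choice of $\tilde w$, and hence for all choices outside a proper algebraic subset.

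We can therefore choose $\tilde w$ so that, for all $i\in\Lambda$, the neighbors of $i$ span and $\|\tilde w_i-\mathbf 1/K\|<1/K$. Let $w_i$ be the LLE weights of the resulting configuration. By (3), $\tilde w_i$ reconstructs $x_i$ exactly, so $\|w_i\|\le\|\tilde w_i\|$. Consequently
$$
\|w_i-\mathbf 1/K\|^2=\|w_i\|^2-\frac1K\le\|\tilde w_i\|^2-\frac1K=\|\tilde w_i-\mathbf 1/K\|^2<\frac1{K^2}.
$$
All entries of $w_i$ are thus positive. By the absorption criterion, $f_\Lambda\ne0$ at this configuration. ∎

### A.3 Proof of Theorem 4.2

Fix a chained graph. Number the vertices so that $B_0$ comes first, then $B_1$, and so on, with the vertices in no block last. Let $\Lambda$ be the complement of $B_0$. For each $i\in\Lambda$ there is a block $B(i)\subset\Gamma(i)$ whose elements are all smaller than $i$. It suffices to prove that $f_\Lambda\ne0$ almost surely, since then the nullity is at most $D+1$.

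We first pass to complex algebraic sets. We then send the points to infinity inside these sets, one at a time, and show that the limiting weights are non-negative. Degenerations of points on a variety are used for other determinants by Brakensiek et al. (2024).

**Step 1: reduction to irreducible sets.** Every probability measure $\mu$ on $\mathbb R^D$ is a countable sum of non-zero measures of the following kind. Each is carried by an irreducible algebraic set $\mathcal X\subset\mathbb C^D$ and vanishes on the proper algebraic subsets of $\mathcal X$.

To see this, put $\mu_0=\mu$, and suppose that $\mu_k$ vanishes on algebraic sets of dimension less than $k$. Distinct irreducible sets of dimension $k$ meet in a $\mu_k$-null set, so only countably many have positive mass. Split off the restrictions of $\mu_k$ to these sets, and call the remainder $\mu_{k+1}$. Then $\mu_{D+1}=0$.

Under (A1), none of these sets lies in a complex hyperplane. By Fubini's theorem, a polynomial that is not identically zero on $\mathcal X_1\times\dots\times\mathcal X_N$ is non-zero almost everywhere for the corresponding product measure. So we must show that $f_\Lambda\not\equiv0$ on this product, for arbitrary irreducible sets $\mathcal X_j$ not contained in hyperplanes. Over $\mathbb C$, orthogonality refers to the bilinear form $v'w$.

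**Step 2: choice of sequences.** Let $j_1<\dots<j_D$ be the first $D$ elements of a block. We construct subspaces $0=H_0\subset\dots\subset H_D=\mathbb C^D$.

Given $H_{k-1}$ of dimension $k-1$, take a non-zero linear functional that vanishes on it. This functional is not constant on $\mathcal X_{j_k}$. Its image is a dense constructible subset of $\mathbb C$, and so is unbounded. Hence there is a sequence $x^n_{j_k}\in\mathcal X_{j_k}$ with
$$
x_{j_k}^n=\tau_n(u+o(1))\pmod{H_{k-1}},\qquad\tau_n\to\infty,\quad u\notin H_{k-1}. \tag{4}
$$
Put $H_k=H_{k-1}+\mathbb Cu$. Do this for every block. For each remaining vertex $j$, take a constant sequence in $\mathcal X_j$.

For $i\in\Lambda$ we define subspaces $U_i^t\subset\mathbb C^D$ and sets $E_i^t\subset S_i$, starting from $U_i^0=0$ and $E_i^0=\emptyset$. For $t=1,\dots,N$ in turn, pass to a subsequence of $(x_t^n)$ such that, for every $i\in\Lambda$ with $t\in S_i$, one of the following holds modulo $U_i^{t-1}$:

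1. $x_t^n$ converges to a point $y_{it}$.
2. $x_t^n=\tau_n(u+o(1))$, with $\tau_n\to\infty$ and $u\notin U_i^{t-1}$. Here $\tau_n$ and $u$ may depend on $i$.

In case 2 put $U_i^t=U_i^{t-1}+\mathbb Cu$ and $E_i^t=E_i^{t-1}\cup\{t\}$. In case 1, and when $t\notin S_i$, leave both unchanged. Thus $|E_i^t|=\dim U_i^t$.

**Step 3: limits of the local spaces.** Given $x_j\in\mathcal X_j$ for $j>t$, put $y_{ij}=x_j$ for these $j$. Let $L_i^t(x_{t+1},\dots,x_N)$ be the space of $v\in\mathbb C^{S_i}$ for which some affine function $\ell$, constant along $U_i^t$, satisfies
$$
v_j=\ell(y_{ij})\qquad\text{for all }j\in S_i\setminus E_i^t .
$$
Its dimension is at most $D+1$, and $L_i^0$ is the column space of $Z_i$. Let $\mathcal V_t$ be the set of those tuples $(L_i^t)_{i\in\Lambda}$ in which every space has dimension $D+1$. It is a subset of a product of Grassmannians. We claim that $\mathcal V_t$ lies in the closure of $\mathcal V_{t-1}$.

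Fix $x_{t+1},\dots,x_N$. It suffices to show that every $v\in L_i^t$ is a limit of vectors in $L_i^{t-1}(x_t^n,x_{t+1},\dots,x_N)$. Applied to a basis, this shows that the latter spaces eventually have dimension $D+1$ and converge to $L_i^t$.

The assertion is immediate except in case 2. In that case let $\ell$ represent $v$, and choose a linear $\phi$ that vanishes on $U_i^{t-1}$ and has $\phi(u)=1$. Put
$$
\ell_n=\ell+\frac{v_t-\ell(x_t^n)}{\phi(x_t^n)}\,\phi .
$$
This function is constant along $U_i^{t-1}$ and equals $v_t$ at $x_t^n$. Since $\ell(x_t^n)=o(\tau_n)$ and $\phi(x_t^n)\sim\tau_n$, we have $\ell_n\to\ell$. The claim follows.

**Step 4: the final limit.** Fix $i\in\Lambda$, and let $j_k$ and $H_k$ refer to the block $B(i)$. By induction on $k$, we have $U_i^{j_k}\supset H_k$. Indeed, either the vector $u$ in (4) already lies in $U_i^{j_k-1}$, or case 2 occurs with that direction.

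Hence $U_i^{j_D}=\mathbb C^D$, and case 2 cannot occur afterwards. So $E_i=E_i^N$ has $D$ elements and does not contain $i$, and
$$
L_i^N=\operatorname{span}\big(\mathbf 1,\ e_j\ (j\in E_i)\big).
$$
This space has dimension $D+1$ and a real basis, so the bilinear form is non-degenerate on it. The projection of $e_i$ onto its orthogonal complement is $e_i$ minus the uniform probability vector on $S_i\setminus E_i$.

Since $|B(i)|=D+1$, the set $S_i\setminus E_i$ contains a vertex smaller than $i$. Following such vertices leads from any $i\in\Lambda$ to $B_0$. By the absorption criterion, the $\Lambda\times\Lambda$ determinant of the projected vectors is non-zero.

The projection depends continuously on the subspace near a non-degenerate one. By Step 3, $(L_i^N)_{i\in\Lambda}$ lies in the closure of $\mathcal V_0$. So at some point of $\prod_j\mathcal X_j$, all $Z_i'Z_i$ with $i\in\Lambda$ are invertible and $\det[(P_i)_{ij}]_{i,j\in\Lambda}\ne0$. At that point $f_\Lambda\ne0$. ∎

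### A.4 Proof of Theorem 4.3

All balls are closed.

(a) Define $\rho$ by $A(8\rho)^dN=K/2$. Take a maximal set $z_0,\dots,z_m\in\mathcal M$ with mutual distances greater than $2\rho$. It has at most $A\rho^{-d}=O(N)$ elements. The balls $B(z_k,2\rho)$ cover the connected set $\mathcal M$. We may therefore number the centers so that each $z_k$ with $k\ge1$ is within $4\rho$ of an earlier one.

The expected number of sample points in $B(z_k,\rho)$ is at least $K/(2\cdot8^dA^2)$. In $B(z_k,8\rho)$ it is at most $K/2$. For large $C$, Chernoff's inequality and a union bound give the following with probability at least $1-e^{-cK}$. Every small ball contains at least $D+1$ points, and every large ball contains at most $K$.

On this event, each ball $B(x_i,6\rho)$ lies in a large ball, so all other sample points in it are neighbors of $x_i$. Let $B_k$ consist of $D+1$ sample points of $B(z_k,\rho)$. These blocks are disjoint. A point of $B_k$, $k\ge1$, is within $6\rho$ of all points of an earlier block. Any sample point is within $3\rho$ of all points of some block. Thus $G$ is chained, and Theorem 4.2 applies.

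(b) Define $\rho$ by $A(4\rho)^dN=K+1$. A maximal set of centers in $\mathcal M$ with mutual distances greater than $8\rho$ has at least $N/(2^d(K+1))$ elements. Call a center $z$ *good* if $B(z,\rho)$ contains exactly $K+1$ sample points and $B(z,4\rho)$ contains no others. For small $c$ and large $N$, this has probability at least
$$
\binom N{K+1}\Big(\frac{K+1}{4^dA^2N}\Big)^{K+1}\Big(1-\frac{K+1}N\Big)^N\ge(4^dA^2e^2)^{-K-1}\ge N^{-1/4}.
$$
Changing one sample point changes the number of good centers by at most two. By the Efron–Stein inequality, this number has variance at most $2N$. Hence it exceeds $N^{2/3}$ with probability tending to one.

The $K+1$ points at a good center are each other's neighbors. Their rows in $I-W$ are supported on these $K+1$ points and are orthogonal to $\mathbf 1$, so they are dependent. Different good centers give disjoint sets of rows. Thus $\dim\ker(I-W)\ge N^{2/3}\ge D+1+d$, and the kernel contains $d$ orthonormal vectors orthogonal to $\mathcal A$. ∎

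### A.5 Proof of Theorem 5.1

Put $\kappa=\delta/h^4$. We have $h\asymp1/N$, and $\kappa=O(h)$ in all three cases. Constants may depend on $\gamma$, but not on $N$, $\delta$ or the gaps.

Take $a_0<1/2$ and $N$ large. Then $S_i=\{i-2,\dots,i+2\}$ for $3\le i\le N-2$, while $S_1=S_2=S_3$ and $S_N=S_{N-1}=S_{N-2}$. For $v\in\mathbb R^N$ define the divided differences
$$
p_k=\frac{v_{k+1}-v_k}{hg_k},\qquad q_k=\frac{2(p_k-p_{k-1})}{h(g_{k-1}+g_k)} .
$$
Note that $\|p-p_1\mathbf 1\|_\infty\le\|q\|_\infty$.

**Step 1: local geometry.** Fix $3\le i\le N-2$, and put $s_j=(t_j-t_i)/h$ for $j\in S_i$. In the Frenet frame at $x_i$,
$$
x_j-x_i=\big(hs_j+O(h^3),\ \tfrac12\|\gamma''(t_i)\|h^2s_j^2+O(h^3)\big).
$$
Thus $L_i$ is spanned by $\mathbf 1$, $s+O(h^2)$ and $s^2+O(h)$. In Lemma 3.1 we have $\lambda_1\asymp h$ and $\lambda_2\asymp h^2$. Up to $O(h^2)$, the vector $u_1$ is $s$, centered and normalized. In particular, $u_2's=O(h^2)$.

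The quantities $P_i$, $u_1$ and $u_2$ are within $O(h)$ of their values at $h=0$, where $L_i$ is the space of quadratics in $s$. Those values depend continuously on the gaps. For $h=0$ and equal gaps,
$$
\operatorname{diag}P_i=\tfrac1{35}(4,22,18,22,4),\quad P_ie_i=\tfrac3{35}(1,-4,6,-4,1),\quad u_2=\tfrac1{\sqrt{14}}(2,-1,-2,-1,2). \tag{5}
$$
We choose $a_0$ so small that the finitely many signs and non-degeneracies read from (5) below hold uniformly. In particular, all diagonal entries of $Q_i$ are of order one. By (2),
$$
Q_iv=P_iv+\theta_i\,(u_2'v)\,u_2+O(\kappa h^3\|p\|_\infty),\qquad\theta_i\asymp\kappa . \tag{6}
$$

Consider the four points $k-1,\dots,k+2$. The functionals on them that vanish on constants have the well-conditioned basis $h^2q_{k+1}$, $h^2q_k$, $hp_k$. Up to scale, exactly one such functional vanishes on $\mathcal A$, and it is within $O(h)$ of $h^2(q_{k+1}-q_k)$. Evaluating it on $s+O(h^2)$ shows that its coefficient of $hp_k$ is $O(h^2)$. So it is a multiple of
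$$
q_{k+1}-(1+O(h))\,q_k+O(h)\,p_k . \tag{7}
$$
Multiplying (7) by an integrating factor $r_{k+1}$ puts it in the form $c_{k+1}-c_k$, where
$$
c_k=r_kq_k+F_k,\qquad F_k=h\sum_{j=2}^{k-1}b_jp_j\qquad(2\le k\le N-1).
$$
Here $r_2=1$, $r_{k+1}/r_k=1+O(h)$ and $b_j=O(1)$, and these coefficients do not depend on $v$. Thus $r_k\asymp1$ and
$$
|F_j-F_k|\le Ch\,|j-k|\,\|p\|_\infty . \tag{8}
$$

**Step 2: the rows of $I-W$.** The functionals $h^2(c_{i+1}-c_i)$ and $h^2(c_i-c_{i-1})$ form a well-conditioned basis of $L_i^\perp$. By (5),
$$
h^{-2}(P_iv)_i=\alpha_i^0(c_{i+1}-c_i)-\beta_i^0(c_i-c_{i-1}), \tag{9}
$$
with $\alpha_i^0$ and $\beta_i^0$ positive and of order one.

Next expand $u_2'v$ in the basis $h^2q_{i-1}$, $h^2q_i$, $h^2q_{i+1}$, $hp_i$. The last coefficient is $u_2's=O(h^2)$. By (5), the first three are close to $(2,3,2)/\sqrt{14}$, and the central entry of $u_2$ is negative. Substitute $q_k=(c_k-F_k)/r_k$ into (6), and use (8). For $3\le i\le N-2$ we obtain
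$$
h^{-2}(Q_iv)_i=\alpha_i(c_{i+1}-c_i)-\beta_i(c_i-c_{i-1})-\kappa m_i(c_i-F_i)+O(\kappa h\|p\|_\infty). \tag{10}
$$
Here $\alpha_i=\alpha_i^0+O(\kappa)$, $\beta_i=\beta_i^0+O(\kappa)$, and $m_i$ is positive and of order one.

The first three rows share the matrices $P=P_3$ and $Q=Q_3$. Put $E=|c_3-c_2|+|c_4-c_3|$, so that $\|Pv\|\asymp h^2E$. Put $E^*=h^{-2}\max_{j\le3}|(Qv)_j|$. We claim that
$$
E^*\le C\big(E+\kappa\|q\|_\infty+\kappa h\|p\|_\infty\big),\qquad E\le C\big(E^*+\kappa h\|p\|_\infty\big). \tag{11}
$$
The first bound follows from (6).

For the second, let $z\in L_3$ be a unit vector that vanishes at $4$ and $5$. In the situation of (5), $z$ is proportional to $(6,3,1,0,0)$, so $|z'u_2|$ is bounded below. Multiplying (6) by $z'$ and using $z'P=0$ gives
$$
\theta_3|u_2'v|\le Ch^2(E^*+\kappa h\|p\|_\infty).
$$
By (6) again, the first three entries of $Pv$ obey the same bound. A vector orthogonal to $\mathbf 1$ and $u_1$ is controlled by its first three entries. This proves (11). The same bounds hold at the other end of the curve.

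**Step 3: the random potential.** Put $V_k=\sum_{i=3}^k\log(\beta_i/\alpha_i)$, with $V_2=0$. Compare the coefficients of $v_{i\pm2}$ in (9). This gives
$$
\log(\beta_i/\alpha_i)=\psi(g_{i-2},\dots,g_{i+1})+O(h),
$$
and the same formula for $\beta_i^0/\alpha_i^0$, where
$$
\psi(g_1,g_2,g_3,g_4)=\log\frac{w_-\,g_1(g_1+g_2)}{w_+\,g_4(g_3+g_4)} .
$$
Here $w_-$ and $w_+$ are the first and last of the smallest-norm weights that reproduce quadratics at $0$ from the nodes $-g_1-g_2,\ -g_2,\ g_3,\ g_3+g_4$.

Reversing the gaps changes the sign of $\psi$. Hence $\mathbb E\psi=0$, and $V=O(1)$ when $a=0$. For $a>0$ we claim that
$$
N^{-1/2}V_{\lfloor N\cdot\rfloor}\text{ converges in law to a Brownian motion with positive variance.} \tag{12}
$$

Let $\psi_k=\psi(g_k,\dots,g_{k+3})$ and $\chi(g_1,g_2,g_3)=\mathbb E[\psi_1+\psi_2+\psi_3\mid g_1,g_2,g_3]$. As in Gordin (1969), the variables
$$
\xi_k=\psi_k+\chi(g_{k+1},g_{k+2},g_{k+3})-\chi(g_k,g_{k+1},g_{k+2})
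$$
are bounded, stationary, ergodic martingale differences. Their partial sums differ from $V$ by $O(1)$. Such sums satisfy the invariance principle with variance $\mathbb E\xi_1^2$ (Billingsley, 1999, Section 18). It remains to show that this variance is positive.

If it were zero, the continuous function $\xi_1$ would vanish on $[1,1+a]^4$. Then $\psi_1+\psi_2+\psi_3=0$ for every gap sequence of period three with values in $[1,1+a]$. Over a period the factors involving $g$ cancel. So the product of the three ratios $w_-/w_+$, which is a rational function of the three gaps, would be identically one. But for the gaps $(1,2,3)$ the weights are as follows.

| nodes | weights |
|---|---|
| $-3,-2,3,4$ | $(-67,153,143,-81)/148$ |
| $-5,-3,1,3$ | $(-9,23,27,-1)/40$ |
| $-4,-1,2,5$ | $(-1,103,97,-19)/180$ |

Each weight vector reproduces quadratics at $0$ and is itself a quadratic function of the nodes, so it has the smallest norm. The product of the ratios is $\frac{67}{81}\cdot9\cdot\frac1{19}=\frac{67}{171}\ne1$. This proves (12).

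**Step 4: proof of (a) and (b).** Let $v=\sqrt N\,y$, and let $W_0$ be the weight matrix for $\delta=0$. Both weight matrices are banded, and (2) gives $\|W-W_0\|=O(\kappa)$. Comparing $y$ with a linear projection, we find $\|(I-W_0)v\|\le C\kappa\sqrt N$. Hence $\sum_i|(P_iv)_i|\le C\kappa N$.

Solve the recursion (9) for $c_{k+1}-c_k$. Its initial value is bounded by (11) applied with $\delta=0$. This gives
$$
\max_k|c_{k+1}-c_k|\le C\kappa N^3e^{\max V-\min V}.
$$
Subtract from $v$ the element of $\mathcal A$ that agrees with it at the first three points. This leaves $c_{k+1}-c_k$ unchanged and makes $v_1=p_1=q_2=0$. By (7) and the discrete Gronwall inequality, the remainder has supremum norm at most $C\sum_k|c_{k+1}-c_k|$. Therefore
$$
\operatorname{dist}(y,\mathcal A)\le C\delta N^8e^{\max V-\min V}.
$$
The exponent is $O(1)$ in case (a), and $O_P(\sqrt N)$ in case (b) by (12). Both assertions follow.

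**Step 5: the killed walk.** From now on assume the hypotheses of (c). Consider the continuous-time walk on $\{3,\dots,N-2\}$ that jumps right at rate $\alpha_i$ and left at rate $\beta_i$, with jumps out of the interval suppressed. Let $\mathcal L$ be its generator. Kill the walk at rate $\kappa m_i$. With $m=\operatorname{diag}(m_i)$, the matrix
$$
\Pi=(\kappa m-\mathcal L)^{-1}\kappa m
$$
is stochastic: $\Pi_{ij}$ is the probability that the walk started at $i$ is killed at $j$. We claim that
$$
\eta:=h\Big(1+\max_i\sum_j\Pi_{ij}|j-i|\Big)\to0\quad\text{in probability.} \tag{13}
$$

The walk is reversible with respect to $\pi_i=e^{-V_i}/\alpha_i$. Let $T_{jk}$ be the expected time that the killed walk spends at $k$ when started at $j$. Then $\pi_jT_{jk}=\pi_kT_{kj}\le C\pi_k/\kappa$. The mean duration of a visit is bounded below, so
$$
\mathbb P_j(\text{the walk reaches }k)\le C\kappa^{-1}e^{V_j-V_k}. \tag{14}
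$$

Fix $M$, and divide the sites into $M$ intervals of nearly equal length. Brownian motion is monotone on no interval, and $\log(1/\kappa)=o(\sqrt N)$. By (12), with probability tending to one, $V$ has both a rise and a fall of at least $2\log(1/\kappa)$ inside each interval.

On this event, (14) and the Markov property show that the walk crosses a given interval in a given direction with probability at most $C\kappa$. A displacement of more than $3N/M$ requires such a crossing. Thus $\eta\le h+C/M+CM\kappa$. Since $M$ is arbitrary, (13) follows.

**Step 6: a trial vector.** Given $q=(q_2,\dots,q_{N-1})$, let $v$ be the vector with these second differences, $v_1=0$ and $p_1=1$. This determines $F$. Put $c^*=\Pi F$ on $\{3,\dots,N-2\}$, and extend it by $c_2^*=c_3^*$ and $c_{N-1}^*=c_{N-2}^*$. Put $q_k^*=(c_k^*-F_k)/r_k$.

By (8), $\|q^*\|_\infty\le C\eta\|p\|_\infty$. The same estimate shows that the linear part of the affine map $q\mapsto q^*$ has norm $O(\eta)$. So for small $\eta$ the map has a fixed point. There $c=c^*$, $\|q\|_\infty=O(\eta)$ and $\|p-\mathbf 1\|_\infty=O(\eta)$.

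For this vector the first three terms of (10) cancel. Hence $(Q_iv)_i=O(\kappa h^3)$ for $3\le i\le N-2$. At the left end, $c_3=c_2$ and $\alpha_3(c_4-c_3)=\kappa m_3r_3q_3$, so $E=O(\kappa\eta)$. By (11), the boundary rows are $O(\kappa h^2\eta)$, and the right end is the same. Therefore
$$
\|(I-W)v\|\le C\kappa h^2(\eta+N^{-1/2}). \tag{15}
$$
The empirical variance of $v$ is bounded below. Thus (15) still holds after $v$ is centered and scaled to norm $\sqrt N$.

**Step 7: proof of (c).** Now let $v=\sqrt N\,y$. By minimality, $v$ satisfies (15). Hence
$$
\varepsilon:=\frac{\max_i|(Q_iv)_i|}{\kappa h^2}\to0\quad\text{in probability.}
$$
By the second bound in (11), both $c_3-c_2$ and $c_{N-1}-c_{N-2}$ are $O(\kappa\varepsilon+\kappa h\|p\|_\infty)$. So on $\{3,\dots,N-2\}$, equation (10) becomes
$$
(\kappa m-\mathcal L)c=\kappa mF+O(\kappa\varepsilon+\kappa h\|p\|_\infty).
$$
Since $\Pi$ is stochastic, $c=\Pi F+O(\varepsilon+h\|p\|_\infty)$. Together with (8) and the bounds at the two ends, this gives
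$$
\|p-p_1\mathbf 1\|_\infty\le\|q\|_\infty\le C(\varepsilon+\eta\|p\|_\infty).
$$
For small $\eta$ it follows that
$$
\max_i|v_i-v_1-p_1t_i|\le C(\varepsilon+\eta|p_1|).
$$
The empirical variance of $v$ is one and that of $(t_i)$ is bounded below, so $p_1=O(1)$. The right side therefore tends to zero. Since $y$ is a centered unit vector, $\min_\pm\|y\pm\hat t\|\to0$. ∎

## References

P. Balister, B. Bollobás, A. Sarkar and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. *Advances in Applied Probability*, 37, 2005.

P. Billingsley. *Convergence of Probability Measures*. Second edition, Wiley, 1999.

J. Brakensiek, M. Dhar and S. Gopi. Generalized GM-MDS: polynomial codes are higher order MDS. *STOC*, 2024.

Y. Goldberg and Y. Ritov. LLE with low-dimensional neighborhood representation. arXiv:0808.0780, 2008.

Y. Goldberg and Y. Ritov. Theoretical analysis of LLE based on its weighting step. *Journal of Computational and Graphical Statistics*, 21, 2012.

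M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188, 1969.

S. J. Gortler, C. Gotsman, L. Liu and D. P. Thurston. On affine rigidity. *Journal of Computational Geometry*, 4, 2013.

L. Lin. Avoiding unwanted results in locally linear embedding: a new understanding of regularization. arXiv:2108.12680, 2021.

Z. Lin, L. Wang, Z. Chen, M. Fu and Z. Han. Necessary and sufficient graphical conditions for affine formation control. *IEEE Transactions on Automatic Control*, 61, 2016.

N. Linial, L. Lovász and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica*, 8, 1988.

S. T. Roweis and L. K. Saul. Nonlinear dimensionality reduction by locally linear embedding. *Science*, 290, 2000.

Ya. G. Sinai. The limiting behavior of a one-dimensional random walk in a random medium. *Theory of Probability and its Applications*, 27, 1982.

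W. T. Tutte. How to draw a graph. *Proceedings of the London Mathematical Society*, 13, 1963.

F. C. Wu and Z. Y. Hu. The LLE and a linear mapping. *Pattern Recognition*, 39, 2006.

H.-T. Wu and N. Wu. Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding. *Annals of Statistics*, 46, 2018.

H.-T. Wu and N. Wu. When locally linear embedding hits boundary. *Journal of Machine Learning Research*, 24, 2023.

H. Zha and Z. Zhang. Spectral properties of the alignment matrices in manifold learning. *SIAM Review*, 51, 2009.
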